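\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dint}[1]{\llbracket #1\rrbracket}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The starving philosophers problem:\\ PSPACE-completeness and exponentially long dining cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The starving philosophers problem was introduced by Zorzenon, Komenda and Raisch as an application of switched max-plus linear-dual inequalities. Each of $p$ philosophers around a table has a minimum eating time and a maximum fasting time, and neighbors cannot eat simultaneously. A given periodic dining order can be analyzed in polynomial time. We ask whether \emph{some} order avoids starvation, and how long its cycle has to be. For rational data, we prove that the existence problem is PSPACE-complete. It remains so when chopsticks are grabbed instantaneously and all other times are integers bounded by an absolute constant. Under the same restrictions, the shortest dining cycle has length $2^{\Theta(p)}$ in the worst case, and it is PSPACE-hard to approximate, within some fixed ratio greater than one, the least factor by which the fasting times must be scaled to avoid starvation. For instantaneous grabbing, an explicit formula approximates this factor within ratio $17$. With irrational data, a non-periodic order may be the only way to avoid starvation.
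\end{abstract}

\section{Introduction}

Processes that share resources often have to be served within time windows. A stream of vehicles at a junction needs a minimum green time and tolerates a maximum red time. A safety-critical program needs a device for a minimum duration and must not be kept from it for too long.

Switched max-plus linear-dual inequalities (SLDIs) describe systems of this kind when the order of operations is allowed to vary~\cite{ZKR}. One of the applications presented in that paper is a timed version of Dijkstra's dining philosophers~\cite{Dijkstra}, called the \emph{starving philosophers problem}~\cite[Example~6]{ZKR}. Philosopher $i$ eats for at least $e_i$ time units at each meal, starves after fasting for more than $s_i$ time units, and shares a chopstick with each of two neighbors. For a prescribed periodic dining order, the admissible cycle times can be computed in time linear in the length of the dining cycle and polynomial in the number of philosophers~\cite[Theorem~6]{ZKR}. Consistency of such an order, initial conditions included, is decidable in strongly polynomial time as well~\cite{ZR}.

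These methods take the order as an input. In this paper we ask how hard it is to decide whether a suitable order exists, and how long its cycle must be. To the best of our knowledge, neither question has been studied. One might expect simple answers, since each philosopher competes with only two others.

A small example shows that some care is needed. Take four consecutive philosophers with parameters $(e,s)$ equal to
\[
(a,1),\quad (1,a),\quad (1,b),\quad (b,1),\qquad a,b\in\N .
\]
Within this group, everyone can wait for the meal of a neighbor. However, the first two must alternate without pause, and so must the last two. The second philosopher therefore starts a meal every $a+1$ time units, and the third every $b+1$. They can avoid each other only if $\gcd(a+1,b+1)\geq2$.

Several other scheduling problems with recurring deadlines are known to be hard. In pinwheel scheduling~\cite{Holte}, unit tasks with individual deadlines share one machine. This problem was recently shown to be NP-hard~\cite{KM} and then, by a reduction that uses exponentially large deadlines, PSPACE-complete~\cite{Fotakis}. Ho and Ouaknine~\cite{HO} proved that routing one vehicle among targets with revisit deadlines is PSPACE-complete even for unary data, and that exponentially long cycles can be necessary. Their reduction encodes a formula in the matrix of travel times. Both PSPACE-hardness proofs start from Orlin's periodic satisfiability problem~\cite{Orlin}. In both models all tasks compete for one resource, so a feasible instance with bounded integer data has a bounded number of tasks. Conflicts are local in polyamorous scheduling, which is NP-hard to approximate within any ratio below $4/3$~\cite{GSW}, but there the graph of conflicts is part of the input.

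We show that neither large numbers nor a complicated pattern of conflicts is needed. The starving philosophers problem, whose conflict graph is a circuit, is PSPACE-complete for rational data, and is already PSPACE-hard when chopsticks are grabbed instantaneously and all pairs $(e_i,s_i)$ come from one fixed finite set. The whole instance is then encoded in the seating plan. The hardness persists if starvation is postponed by a small fixed percentage (Theorem~\ref{th:hard}). The same tables can require dining cycles of length exponential in the number of philosophers (Theorem~\ref{th:long}).

Section~\ref{se:prelim} recalls the model. Section~\ref{se:feasible} contains the upper bounds, an example with irrational data in which no periodic order exists, and a sufficient condition for feasibility. The lower bounds are proven in Section~\ref{se:hard}, and Section~\ref{se:final} gives concluding remarks.

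\subsection*{Notation}
The sets of positive and of non-negative integers are $\N$ and $\N_0$. For integers $a\leq b$, we write $\dint{a,b}=\{a,a+1,\ldots,b\}$. The length of a word $v$ is $|v|$, and $v^\infty=vvv\cdots$. For a sequence $y$, we let $\Delta y(k)=y(k+1)-y(k)$. All formulas are written in the standard algebra.

\section{Preliminaries}\label{se:prelim}

This section states the problem in terms of SLDIs (Section~\ref{su:model}) and of time intervals (Section~\ref{su:timetables}). Section~\ref{su:tilings} presents the tiling problem from which the reduction starts.

\subsection{The starving philosophers problem}\label{su:model}

A \emph{table} consists of $p\geq3$ philosophers, numbered modulo $p$, with eating times $e_i>0$ and fasting times $s_i>0$. For $j=i\pm1$, let $c_{ij}\geq0$ be the time that philosopher $i$ needs to grab the chopstick shared with philosopher $j$.\footnote{In~\cite{ZKR}, the second index of $c$ refers to the chopstick, and the initial conditions are imposed through an auxiliary mode. The constraints are the same.} We put $c_i=\max(c_{i,i-1},c_{i,i+1})$.

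A \emph{dining order} is an infinite word $w=w_1w_2\cdots$ over $\dint{1,p}$. It is \emph{consistent} if there is a trajectory $x:\N\to\R^{p+1}$ such that, whenever $w_k=i$,
\begin{equation}\label{eq:sldi}
\begin{aligned}
&x_i(k)+e_i\leq x_{p+1}(k),\\
&x_{p+1}(k)+c_i\leq x_i(k+1)\leq x_{p+1}(k)+s_i,\\
&x_{p+1}(k)+c_{ji}\leq x_j(k+1) &&\text{for both neighbors $j$ of $i$},\\
&x_j(k+1)=x_j(k) &&\text{for all } j\in\dint{1,p}\setminus\{i\}.
\end{aligned}
\end{equation}
These are the SLDIs of~\cite[Example~6]{ZKR}. For $j\in\dint{1,p}$, the entry $x_j(k)$ is the time at which philosopher $j$ next starts eating, and $x_{p+1}(k)$ is the end of the $k$th meal. Under \emph{strict} initial conditions we also require $c_i\leq x_i(1)\leq s_i$ for every philosopher $i$. Under \emph{loose} initial conditions nothing more is required.

The table is \emph{feasible} if it has a consistent dining order. An order of the form $uv^\infty$ is \emph{ultimately periodic}, and $v$ is its \emph{dining cycle}.

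\subsection{Timetables}\label{su:timetables}

\begin{definition}
A \emph{timetable} assigns to each philosopher $i$ an infinite sequence of successive intervals, called \emph{meals}, such that:
\begin{enumerate}
\item every meal of $i$ has length at least $e_i$;
\item every \emph{fast} of $i$, i.e., every interval between two consecutive meals, has length in $[c_i,s_i]$;
\item if $[a,b]$ is a meal of $i$ and $[a',b']$ is a meal of a neighbor $j$, then $b+c_{ji}\leq a'$ or $b'+c_{ij}\leq a$.
\end{enumerate}
It is \emph{strict} if the first meal of each philosopher $i$ starts in $[c_i,s_i]$. In a \emph{two-sided} timetable, the meals of each philosopher are indexed by $\Z$.
\end{definition}

In a two-sided timetable, every meal lies inside a fast of each neighbor. We will use this fact repeatedly.

\begin{lemma}\label{le:timetable}
A table is feasible under loose (respectively, strict) initial conditions if and only if it has a timetable (respectively, a strict timetable).
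\end{lemma}
\begin{proof}
Let $w$ and $x$ satisfy~\eqref{eq:sldi}, and assign the meal $[x_{w_k}(k),x_{p+1}(k)]$ to philosopher $w_k$. For $i\in\dint{1,p}$, the sequence $x_i$ grows by at least $e_i$ at each occurrence of $i$ in $w$, and is constant otherwise. If $i$ occurs infinitely often, the third line of~\eqref{eq:sldi} shows that $x_j$ is unbounded for both neighbors $j$. Hence they occur infinitely often too, and so does everyone. The conditions on a timetable now follow from the first three lines of~\eqref{eq:sldi}.

Conversely, list the meals of a timetable by starting time, breaking ties by seat number. Let $w_k$ be the owner of the $k$th meal and $x_{p+1}(k)$ its end. Let $x_i(k)$ be the start of the first meal of $i$ in position $k$ or later. Then~\eqref{eq:sldi} holds. In both constructions, $x_i(1)$ is the start of the first meal of $i$.
\end{proof}

We recall the following result~\cite[Proposition~5]{ZKR}. If SLDIs admit, under the schedule $v^\infty$, a trajectory for which all differences $x_i(k)-x_j(k)$ are bounded, then they admit one such that $x_i(k+|v|)=x_i(k)+\lambda$ for some $\lambda$ and all $i,k$.

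\begin{lemma}\label{le:twosided}
Every feasible table has a two-sided timetable. If $uv^\infty$ is a consistent order, then there is a two-sided timetable that is invariant under translation by some $\lambda>0$ and has $|v|$ meals per period.
\end{lemma}
\begin{proof}
In a timetable, all fasts and all but finitely many meals have length at most $\max_i s_i$. Translate the timetable by $-n$, and give index $0$ to each philosopher's first meal that starts after time $0$. As $n\to\infty$, the endpoints of the meal with any fixed index remain bounded. A diagonal subsequence converges. Its limit is a two-sided timetable, because the three defining conditions are closed.

For the second claim, take a trajectory for $uv^\infty$. Once $i$ has eaten, \eqref{eq:sldi} gives $x_i(k)\leq x_j(k)+s_i$ for both neighbors $j$. Moreover, $x_{w_k}(k)\leq x_{p+1}(k)\leq x_j(k)$ for a neighbor $j$ of $w_k$. Thus all differences between entries of $x(k)$ are bounded. After discarding the prefix $u$, the recalled result gives a periodic trajectory, and $\lambda>0$ since $e_i>0$. We extend its timetable periodically to the past.
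\end{proof}

\subsection{Strip tilings}\label{su:tilings}

A \emph{tile} is a square with a color on each side. Given sets of tiles $\Theta_1,\ldots,\Theta_N$, a \emph{tiling} places a tile $\tau(n,r)\in\Theta_n$ at every $(n,r)\in\dint{1,N}\times\Z$ so that touching sides have equal colors. It has \emph{period} $d\in\N$ if $\tau(n,r+d)=\tau(n,r)$ for all $n,r$.

The next statement is a variant of the standard encoding of computations by tilings (see, e.g., \cite{vEB}). A proof of the form that we need is given in Appendix~\ref{ap:tiling}.

\begin{proposition}\label{pr:tiling}
There are an infinite PSPACE-complete language $\mathcal L$ and a finite set of tiles $\Theta$, each with different top and bottom colors, with the following property. From a word $\xi$, one can compute in polynomial time sets $\Theta_1,\ldots,\Theta_N\subseteq\Theta$, where $N=|\xi|+3$, that admit a tiling if and only if $\xi\in\mathcal L$. No tiling by these sets has a period smaller than $2^N$.
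\end{proposition}

\section{Feasible tables}\label{se:feasible}

We first bound the dining cycle for rational data (Section~\ref{su:rational}), and then give a condition that guarantees feasibility (Section~\ref{su:patient}).

\subsection{Existence of periodic dining orders}\label{su:rational}

The proof of the following proposition combines digitization~\cite{HMP} with the state graph commonly used for recurring deadlines~\cite{Holte,HO,GSW}.

\begin{proposition}\label{pr:upper}
Under either type of initial conditions, feasibility of tables with rational data is in PSPACE. A feasible table whose data are integers not exceeding $S$ has a consistent order $uv^\infty$ with $|v|\leq p(2S+2)^p$.
\end{proposition}
\begin{proof}
After scaling, the data are integers not exceeding some $S$. Rounding down all endpoints of a timetable preserves every inequality $a+d\leq b$ with $d\in\Z$, and therefore gives a timetable. We may also merge meals of one philosopher that are separated by a fast of length $0$. Each merged meal is finite, since the neighbors keep eating.

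At each integer time, record for each philosopher whether the last time unit was spent eating or fasting, and for how long this has lasted, capped at $S$. There are at most $(2S+2)^p$ such states. A state determines which sets of philosophers may eat during the next time unit, and each choice determines the next state. This defines a directed graph. Along an infinite path nobody fasts forever, and hence nobody eats forever.

A strict timetable exists if and only if a circuit can be reached from the state in which everyone has fasted for time $0$. By Lemma~\ref{le:twosided}, a timetable exists if and only if the graph has a circuit. Both properties can be checked nondeterministically in polynomial space, which suffices by Savitch's theorem~\cite{Savitch}. Finally, at most $p(2S+2)^p$ meals start along an elementary circuit.
\end{proof}

One advantage of SLDIs pointed out in~\cite{ZKR} is their ability to represent non-periodic dining orders. The following example shows that, for real data, such orders can be indispensable.

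\begin{example}\label{ex:irrational}
Take zero grabbing times and six philosophers with parameters $(e,s)$ equal to
\[
(1,1),\quad(1,1),\quad(\tfrac15,5),\quad(\sqrt2,\sqrt2),\quad(\sqrt2,\sqrt2),\quad(\tfrac15,5).
\]
From time $0$ on, let philosophers $1$ and $2$ alternate meals of length $1$, and let $4$ and $5$ alternate meals of length $\sqrt2$. During any fast of $4$, philosopher $2$ fasts for a total time of at least $\sqrt2-1>2/5$, in at most two pieces. Thus $3$ can eat once in every fast of $4$, and never waits longer than $3\sqrt2<5$. The same argument applies to $6$. The table is feasible under strict initial conditions.

In any two-sided timetable, each meal of $1$ fills a fast of $2$ exactly, and vice versa. Hence $1$ starts a meal every $2$ time units. Likewise, $4$ starts a meal every $2\sqrt2$ time units. No translation preserves both sequences, so by Lemma~\ref{le:twosided} no ultimately periodic order is consistent.
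\end{example}

\subsection{A sufficient condition}\label{su:patient}

Let $\bar e_i=\max(e_{i-1},e_{i+1})$. Clearly, $s_i\geq\bar e_i$ is necessary for feasibility. For zero grabbing times, this condition becomes sufficient when strengthened by a constant factor. The rounding of periods to powers of two in the proof is borrowed from pinwheel scheduling~\cite{Holte}.

\begin{proposition}\label{pr:patient}
If all grabbing times are zero and $s_i\geq17\bar e_i$ for all $i$, then the table is feasible under strict initial conditions.
\end{proposition}
\begin{proof}
Call $i$ \emph{dominant} if $e_i>\bar e_i$, and \emph{ordinary} otherwise. Dominant philosophers are never adjacent. Call two ordinary philosophers \emph{partners} if they are neighbors or have a common dominant neighbor. Each has at most two partners. For partners $j,j'$, put $\mu=\min(\bar e_j,\bar e_{j'})$. Then $e_j,e_{j'}\leq\mu$, and $e_i\leq\mu$ for a common dominant neighbor $i$.

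For ordinary $j$, let $P_j$ be the integer power of two in $[8\bar e_j,16\bar e_j)$. We choose phases $\vartheta_j$ one at a time, so that for all partners the sets $\vartheta_j+P_j\Z$ and $\vartheta_{j'}+P_{j'}\Z$ are at distance at least $2\mu$. This means that $\vartheta_j-\vartheta_{j'}$ avoids $(-2\mu,2\mu)$ modulo $\min(P_j,P_{j'})\geq8\mu$. Each partner treated earlier thus excludes an open subset of the circle $\R/P_j\Z$ of at most half its measure. Two such sets cannot cover the circle, because they would have to be disjoint and the circle is connected. So the choice is always possible.

Let each ordinary $j$ eat for exactly $e_j$ time units from every point of $\vartheta_j+P_j\Z$ that is at least $\bar e_j$. The first meal starts before $17\bar e_j$, all fasts are shorter than $16\bar e_j$, and meals of partners do not overlap. From time $0$ on, let each dominant $i$ eat whenever neither neighbor does. These meals last at least $\mu\geq e_i$, and the fasts last at most $\bar e_i$.
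\end{proof}

Let $\gamma^*$ be the infimum of all $\gamma>0$ such that the table with fasting times $\gamma s_i$ is feasible. For zero grabbing times and either type of initial conditions, we have shown that
\begin{equation}\label{eq:approx}
\max_i\frac{\bar e_i}{s_i}\;\leq\;\gamma^*\;\leq\;17\max_i\frac{\bar e_i}{s_i}.
\end{equation}

\section{Complexity of the starving philosophers problem}\label{se:hard}

The main results of the paper are the following.

\begin{theorem}\label{th:hard}
There are constants $S\in\N$ and $\varepsilon>0$ such that, for tables with zero grabbing times and $e_i,s_i\in\dint{1,S}$, it is PSPACE-hard to distinguish between these two cases:
\begin{enumerate}
\item the table is feasible under strict initial conditions;
\item the table is infeasible under loose initial conditions, even when every $s_i$ is multiplied by $1+\varepsilon$.
\end{enumerate}
\end{theorem}

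Together with Proposition~\ref{pr:upper}, this shows that feasibility for rational data is PSPACE-complete under either type of initial conditions. It also shows that approximating $\gamma^*$ within a ratio below $1+\varepsilon$ is PSPACE-hard, whereas~\eqref{eq:approx} achieves ratio $17$.

\begin{theorem}\label{th:long}
There is a constant $\zeta>0$ such that, for infinitely many $p$, some table of $p$ philosophers with zero grabbing times and $e_i,s_i\in\dint{1,S}$ has the following properties. It is feasible under strict initial conditions, and every order $uv^\infty$ that is consistent, even under loose initial conditions, satisfies $|v|\geq2^{\zeta p}$.
\end{theorem}

The idea of the proofs is to let certain philosophers, called carriers, eat at almost regular intervals, and to store information in the small deviations from regularity. One arrangement of philosophers restricts these deviations to a finite set. Another keeps the meals of two carriers close together. Section~\ref{su:chains} shows that constraints of these two kinds can express tilings, Section~\ref{su:gadgets} builds the two arrangements, and Section~\ref{su:table} assembles the table.

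\subsection{Chains}\label{su:chains}

\begin{definition}
A \emph{chain with bound} $R\in\N$ consists of sets $A_1,\ldots,A_M\subseteq\dint{-R,R}$ and tolerances $\delta_2,\ldots,\delta_M\in\dint{1,R}$.

An \emph{exact solution} is a family of sequences $y_i:\N_0\to\Z$ such that, for all indices,
\[
\Delta y_i(k)\in A_i,\qquad |y_i(k)-y_{i-1}(k)|\leq\delta_i,\qquad |y_i(k)-y_j(k)|\leq R,\qquad |y_i(0)|\leq R.
\]
A \emph{local solution} is a family of sequences $a_i:\Z\to A_i$ such that
\begin{equation}\label{eq:local}
\Bigl|\sum_{k\in I}\bigl(a_i(k)-a_{i-1}(k)\bigr)\Bigr|\leq2\delta_i
\end{equation}
for all $i\in\dint{2,M}$ and every set $I$ of at most five consecutive integers.
\end{definition}

The increments of an exact solution satisfy~\eqref{eq:local} on intervals of any length. We require it only on short intervals, so that small timing errors will not accumulate.

\begin{example}
If $A_1=\{0\}$, $A_2=\{-2,2\}$ and $\delta_2=1$, then in every local solution $a_2$ alternates between $2$ and $-2$. A tolerance can therefore store one bit.
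\end{example}

This effect is enough to express arbitrary tilings, as proven in Appendix~\ref{ap:chain}.

\begin{proposition}\label{pr:chain}
Let $\Theta$ be as in Proposition~\ref{pr:tiling}. There is a constant $R\geq2$ such that, from any $\Theta_1,\ldots,\Theta_N\subseteq\Theta$ with $N\geq3$, one can compute in polynomial time a chain with bound $R$ and $M=2N+2$ sets for which the following holds.
\begin{enumerate}
\item If there is a tiling, then the chain has an exact solution.
\item If the chain has a local solution, then there is a tiling. If all sequences of the local solution have period $n$, then $4$ divides $n$ and there is a tiling of period $n/4$.
\end{enumerate}
\end{proposition}

\subsection{Links and filters}\label{su:gadgets}

Put $W=8R$ and $U=100W$. All grabbing times are zero from now on, and a philosopher is specified by the pair $(e,s)$. We use three components.
\begin{itemize}
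\item A \emph{carrier} is a philosopher $(3U,\,5U+W)$.
\item A \emph{link of tolerance} $\delta\in\dint{0,W/2}$ is a philosopher $(5U-W,\,3U+\delta)$.
\item Let $\alpha<\beta$ be multiples of $4$ in $[8U-2W,8U+2W]$. An \emph{$(\alpha,\beta)$-filter} consists of three consecutive philosophers
\[
(m,\,3U),\quad(z,\,m),\quad(m,\,3U),\qquad\text{where } m=\frac\alpha2-3U,\quad z=\frac\beta2-\frac{3\alpha}4+3U.
\]
\end{itemize}
The integers $m$ and $z$ satisfy
\begin{equation}\label{eq:mz}
\alpha=6U+2m,\qquad\beta=3U+3m+2z,\qquad|m-U|\leq W,\qquad|z-U|\leq3W.
\end{equation}

We consider tables in which the pattern ``carrier, filter, carrier, link'' is repeated all the way round. In the next two lemmas, every fasting time of such a table is increased by some $\eta\in[0,1/10]$, and a two-sided timetable is fixed. Each carrier has a neighbor with fasting time $3U+\eta$, so its meals have length in $[3U,3U+\eta]$. If they start at the times $t(k)$, $k\in\Z$, we call the numbers $\Delta t(k)$ the \emph{gaps} of the carrier.

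\begin{lemma}\label{le:link}
All gaps of all carriers lie in $[8U-W,\,8U+W+2\eta]$. Let $t$ and $t'$ be the starting times of the two carriers next to a link of tolerance $\delta$. After a shift of the index of $t'$,
\[
|t'(k)-t(k)|\leq\delta+\eta\qquad\text{for all }k\in\Z.
\]
\end{lemma}
\begin{proof}
A fast of the link lasts at most $3U+\delta+\eta<6U$, so it contains at most one meal of each adjacent carrier. A fast of a carrier lasts at most $5U+W+\eta<2(5U-W)$, so it contains at most one meal of the link. Hence the meals of the link alternate with those of each adjacent carrier.

A gap is thus at least $3U+(5U-W)$ and at most $(3U+\eta)+(5U+W+\eta)$. Moreover, each fast of the link contains exactly one meal of each of the two carriers. Both meals last at least $3U$, so their starts differ by at most $\delta+\eta$.
\end{proof}

A filter copies the gaps from one carrier to the next, and it offers a choice. Between two meals of a carrier, the adjacent member of the filter may eat twice, which is possible for short gaps, or three times, which is possible for long gaps.

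\begin{lemma}\label{le:filter}
Let $t$ and $t'$ be the starting times of the two carriers next to an $(\alpha,\beta)$-filter.
\begin{enumerate}
\item No gap $\Delta t(k)$ lies in the open interval $(\alpha+5\eta,\beta)$.
\item There is $\sigma\in\{0,\alpha/2\}$ such that, after a shift of the index of $t'$,
\[
|t'(k)-t(k)-\sigma|\leq4\eta\qquad\text{for all }k\in\Z.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Call the five philosophers $X,Y,Z,Y',X'$, in this order. Each meal of $Y$ lies in a fast of $Z$, so its length is in $[m,m+\eta]$. No fast of $Z$ can contain two of them. Hence each fast of $Y$ contains a meal of $Z$, and its length is in $[z,3U+\eta]$. The same holds for $Y'$.

Let $f(k)$ be the start of the fast of $Y$ that contains the $k$th meal of $X$. This fast lasts between $3U$ and $3U+\eta$, so it contains no other meal of $X$, and
\begin{equation}\label{eq:f}
t(k)-\eta\leq f(k)\leq t(k).
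\end{equation}
Let $\nu\geq1$ be the number of meals of $Y$ between meals $k$ and $k+1$ of $X$. Then
\[
3U+\nu m+(\nu-1)z\;\leq\;\Delta t(k)\;\leq\;\Delta f(k)+\eta\;\leq\;\nu(3U+m+2\eta)+\eta .
\]
By~\eqref{eq:mz}, $\nu\leq2$ implies $\Delta t(k)\leq\alpha+5\eta$, and $\nu\geq3$ implies $\Delta t(k)\geq\beta$. This proves the first claim.

Suppose that a fast of $Z$ contains a meal of one of $Y,Y'$ but no meal of the other. Then the other fasts throughout this interval and the two adjacent meals of $Z$. This takes at least
\[
m+2z=3U+\beta-\alpha>3U+\eta
\]
time units, which is impossible. Therefore the meals of $Y$ and $Y'$ come in pairs, whose starts differ by at most $\eta$ and whose ends differ by at most $\eta$.

Now take a meal of $X'$, starting at time $t'(l)$. It lies in a fast of $Y'$ that lasts at least $3U$ and starts within $\eta$ of $t'(l)$. The corresponding fast $\Phi$ of $Y$ lasts at least $3U-2\eta$ and starts within $2\eta$ of $t'(l)$. There are two cases.
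\begin{itemize}
\item If $\Phi$ contains the $k$th meal of $X$, then it starts within $\eta$ of $t(k)$, by~\eqref{eq:f}.
\item Otherwise, for some $k$, it separates two of the $\nu$ meals of $Y$ between meals $k$ and $k+1$ of $X$. If $\nu\geq3$, then
\[
\Delta t(k)\geq3U+3m+z+(3U-2\eta)\geq10U-6W-2\eta,
\]
contrary to Lemma~\ref{le:link}. So $\nu=2$, and $\Phi$ starts between $f(k)+3U+m$ and $f(k)+3U+m+2\eta$. This is within $2\eta$ of $t(k)+\alpha/2$.
\end{itemize}
Thus every meal of $X'$ starts within $4\eta$ of a term of the sequence
\[
\ldots,\quad t(k),\quad t(k)+\alpha/2,\quad t(k+1),\quad t(k+1)+\alpha/2,\quad\ldots
\]
By Lemma~\ref{le:link}, successive terms differ by an amount in $[4U-3W,4U+3W]$, while the gaps of $X'$ lie in $[8U-W,8U+W+2\eta]$. Consecutive meals of $X'$ therefore correspond to terms exactly two positions apart. This proves the second claim.
\end{proof}

\subsection{From chains to tables}\label{su:table}

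Take a chain with bound $R$. For each $i$, list the elements of
\[
(8U+4A_i)\cup\{8U-2W,\;8U+2W\}
\]
in increasing order. For every two consecutive elements $\alpha<\beta$, form a \emph{unit}, consisting of a carrier, an $(\alpha,\beta)$-filter and another carrier. \emph{Sector} $i$ consists of these units, separated by links of tolerance $0$. It has at most $2R+2\leq3R$ units.

We seat sectors $1,\ldots,M$ in this order, with a link of tolerance $4\delta_i$ between sectors $i-1$ and $i$. A link of tolerance $4R=W/2$ between sectors $M$ and $1$ closes the circle. The table has between $6M$ and $18RM$ philosophers, and all eating and fasting times belong to $\dint{1,6U}$.

\begin{lemma}\label{le:complete}
If the chain has an exact solution, then the table has a strict timetable.
\end{lemma}
\begin{proof}
Let every carrier of sector $i$ eat for exactly $3U$ time units from each of the times
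\[
t_i(k)=5U+8Uk+4y_i(k),\qquad k\in\N_0 .
\]
The first start is within $W/2$ of $5U$, and the gaps belong to $8U+4A_i\subseteq[8U-W/2,8U+W/2]$. So the carriers meet their requirements.

From time $0$ on, let each link eat whenever neither neighbor does. If its tolerance is $\delta$, the $k$th meals of its neighbors start within $\delta$ of each other. Its fasts therefore last at most $3U+\delta$, and its meals last at least $5U-W/2-\delta\geq5U-W$.

The two carriers next to an $(\alpha,\beta)$-filter have identical meals. We give the two outer philosophers of the filter identical meals of length $m$, and let the middle philosopher eat at all other times from $0$ on. It suffices to place the outer meals, avoiding those of the carriers, so that the initial wait and all fasts have length in $[z,3U]$. We proceed as follows, using~\eqref{eq:mz}.
\begin{itemize}
\item Put one meal immediately before and one immediately after each meal of the carriers. The fast between them has length $3U$.
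\item Add a meal that ends at $t_i(0)/2$. The wait before it and the fast after it have length $t_i(0)/2-m$, which is within $2W$ of $3U/2$.
\item Each gap $g$ of the carriers satisfies $g\leq\alpha$ or $g\geq\beta$. If $g\leq\alpha$, the remaining fast in this gap has length $g-3U-2m\in[3U-3W,3U]$. If $g\geq\beta$, add a meal at the center of that interval. This leaves two fasts of length $(g-3U-3m)/2\in[z,U+2W]$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{le:sound}
Increase all fasting times by $\eta=1/(150R)$. If the resulting table has a two-sided timetable, then the chain has a local solution. If the timetable is periodic with $V$ meals per period, then the sequences of the local solution have a common period $n\leq V$.
\end{lemma}
\begin{proof}
Going from the first carrier of sector $1$ to the last carrier of sector $M$, index the meals as in Lemmas~\ref{le:link} and~\ref{le:filter}. Let $t_i$ be the starting times of the first carrier of sector $i$, and put $\theta=15R\eta=1/10$. Each filter contributes an error of at most $4\eta$, and each link an error of at most $\eta$ beyond its tolerance. Since a sector has at most $3R$ units, we obtain two estimates.
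\begin{enumerate}
\item If $t$ are the starting times of any carrier of sector $i$, then $t(k)-t_i(k)$ stays within $\theta$ of a constant. In particular, $|\Delta t(k)-\Delta t_i(k)|\leq2\theta$.
\item The difference $t_i(k)-t_{i-1}(k)$ stays within $4\delta_i+\theta$ of a constant.
\end{enumerate}

By Lemma~\ref{le:link}, the gap $\Delta t_i(k)$ lies in $[\alpha,\beta]$ for one of the filters of sector $i$. By the first estimate and Lemma~\ref{le:filter}, it is within $2\theta+5\eta\leq3\theta$ of $\alpha$ or of $\beta$. By Lemma~\ref{le:link} again, it is not that close to $8U\pm2W$. Hence there is a unique $a_i(k)\in A_i$ with
\[
|\Delta t_i(k)-8U-4a_i(k)|\leq3\theta .
\]
Let $I$ be a set of at most five consecutive integers. The sum of $\Delta t_i-\Delta t_{i-1}$ over $I$ telescopes, so the second estimate gives
\[
4\,\Bigl|\sum_{k\in I}\bigl(a_i(k)-a_{i-1}(k)\bigr)\Bigr|\leq8\delta_i+2\theta+30\theta<8\delta_i+4 .
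\]
As the sum is an integer, \eqref{eq:local} follows.

Finally, suppose that the timetable is periodic. Since the differences $t_i-t_{i-1}$ are bounded, the first carriers of all sectors have the same number $n\leq V$ of meals per period. Then every $a_i$ has period $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Put $S=6U$ and $\varepsilon=1/(150RS)$. Given a word $\xi$, apply Proposition~\ref{pr:tiling}, Proposition~\ref{pr:chain} and the construction above. This takes polynomial time.

If $\xi\in\mathcal L$, there is a tiling, and hence an exact solution. By Lemmas~\ref{le:complete} and~\ref{le:timetable}, the table is feasible under strict initial conditions.

Conversely, suppose that the table with fasting times $(1+\varepsilon)s_i\leq s_i+1/(150R)$ is feasible under loose initial conditions. Lemmas~\ref{le:twosided} and~\ref{le:sound} give a local solution. Hence there is a tiling, and $\xi\in\mathcal L$.
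\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:long}]
Take the tables obtained from the words $\xi\in\mathcal L$. They are feasible under strict initial conditions, and $12N\leq p\leq18R(2N+2)\leq54RN$. Since $\mathcal L$ is infinite, infinitely many values of $p$ occur.

Let $uv^\infty$ be consistent. By Lemmas~\ref{le:twosided} and~\ref{le:sound}, the chain has a local solution of some period $n\leq|v|$. By Proposition~\ref{pr:chain}, there is a tiling of period $n/4$. Proposition~\ref{pr:tiling} now gives $|v|\geq2^N\geq2^{p/(54R)}$.
\end{proof}

\begin{remark}
In Lemma~\ref{le:sound}, the link that closes the circle serves only to bound the gaps of its two neighbors. We can cut the table there and put a copy of this link at each end. Both theorems therefore also hold for philosophers seated in a row.
\end{remark}

\section{Final remarks}\label{se:final}

The algorithms of~\cite{ZKR} evaluate a dining cycle in time linear in its length. Proposition~\ref{pr:upper} shows that, for rational data, nothing is lost by considering only ultimately periodic orders. Theorem~\ref{th:long} shows that the cycles may nevertheless be too long to write down, and its bound matches that of Proposition~\ref{pr:upper} up to the constant in the exponent. By Theorem~\ref{th:hard}, no other certificate of feasibility of polynomial size, verifiable in polynomial time, exists in general unless $\mathrm{NP}=\mathrm{PSPACE}$.

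We have made no attempt to optimize the constants: the value of $S$ given by the proof is very large, and $\varepsilon$ is very small. Three questions remain open. The first is the smallest $S$ for which the problem is hard. The second is the best constant in Proposition~\ref{pr:patient}, which is at least $2$, as three identical philosophers show. The third is the complexity for a fixed number of philosophers with data written in binary.

\appendix

\section{Proof of Proposition~\ref{pr:tiling}}\label{ap:tiling}

Let $\mathcal L$ be the language of true quantified Boolean formulas, padded so that a fixed deterministic Turing machine decides it within $N=|\xi|+3$ tape cells. Configurations of this machine are words of length $N$ over a fixed alphabet of size $B\geq2$. Let $C_\xi$ be the initial configuration, and let halting configurations be their own successors.

A \emph{row} is a triple $(C,n,b)$. Here $C$ is a word of length $N$ over this alphabet, $n\in\dint{0,B^N-1}$ is a counter written with $N$ digits in base $B$, and $b$ is a bit repeated in all $N$ positions. The row $(C',n',b')$ \emph{follows} $(C,n,b)$ if:
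\begin{itemize}
\item $C$ is a configuration and is not rejecting;
\item $n'\equiv n+1\pmod{B^N}$ and $b'\neq b$;
\item $C'$ is the successor of $C$ when $n'\neq0$, and $C'=C_\xi$ when $n'=0$.
\end{itemize}
This relation is recognized by a nondeterministic finite automaton, independent of $\xi$, that reads the two rows and $C_\xi$ in parallel.

Let $\Theta$ contain one tile for each transition of this automaton in which the two bits differ. Its left and right colors are the source and target states. Its bottom and top colors are the symbols read in the two rows, so they are different. Let $\Theta_l$ consist of the tiles of those transitions that read the $l$th symbol of $C_\xi$, with the additional requirement of an initial source state for $l=1$ and a final target state for $l=N$. The horizontal color sequences of a tiling form a two-sided sequence of rows, each following the previous one, and every such sequence arises from a tiling.

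If $\xi\in\mathcal L$, such a sequence is obtained by restarting the computation every $B^N$ steps. Conversely, in any such sequence the counter takes the value $0$. The $B^N$ rows from there on contain the first $B^N$ configurations of the computation on $\xi$. These include the halting configuration, which is therefore accepting. Finally, because of the counter, every period is a multiple of $B^N\geq2^N$.\qed

\section{Proof of Proposition~\ref{pr:chain}}\label{ap:chain}

We first rewrite tilings as labelings of a diagonal grid. The chain will carry differences of numerical codes of the labels, and its tolerances will force these differences to sum to zero around each face of the grid.

\paragraph{The grid.}
Put $J=2N-2\geq4$. A \emph{site} is a pair $(j,h)\in\dint{0,J}\times\Z$ with $j+h$ even. It is joined by \emph{edges} to those of the pairs $(j\pm1,h\pm1)$ that are sites. For $i\in\dint{0,J-1}$ and $h\in\Z$, exactly one edge runs between columns $i$ and $i+1$ and between heights $h$ and $h+1$. We call it edge $\langle i,h\rangle$.

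A site in an even column $j=2n-2$ is labeled by a tile of $\Theta_n$. A site in an odd column $j=2n-1$ is labeled by a correctly matched $2\times2$ block, with left tiles from $\Theta_n$ and right tiles from $\Theta_{n+1}$. A pair (lower label, upper label) is \emph{admissible} for an edge if the tile is the corner of the block that points along the edge. The admissible pairs of $\langle i,h\rangle$ depend only on $i$ and the parity of $h$.

Labelings in which all edges are admissible correspond to tilings, with $\tau(n,r)$ the label of $(2n-2,2r)$. We will use the following property:
\begin{equation}\label{eq:distinct}
\text{if $(q,q')$ is admissible for $\langle i,h\rangle$ and $(q',q'')$ for $\langle i,h+1\rangle$, then $q\neq q''$.}
\end{equation}
Indeed, no tile of $\Theta$ fits on top of itself. If $q'$ is a block, then $q''$ lies on top of $q$ in it. If $q'$ is a tile, then it is an upper corner of $q$ and the lower corner of $q''$ on the same side. In both cases $q=q''$ is impossible.

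\paragraph{The codes.}
Assign distinct powers of $5$, all greater than $1$, to the pairs $(q,j\bmod3)$, where $q$ ranges over all tiles and all $2\times2$ blocks over $\Theta$. Denote this number by $\kappa_j(q)$, and call it the \emph{code} of label $q$ in column $j$. The largest code $H\geq5$ depends only on $\Theta$.

The \emph{value} of an admissible pair is the code of its upper label minus the code of its lower label. It is smaller than $H$ in absolute value. Being a difference of two distinct powers of $5$, it determines the pair.

\paragraph{The chain.}
We number the $J+4=2N+2$ sets of the chain by $i\in\dint{-4,J-1}$. The sets with negative index will act as a clock. A $4$-periodic sequence is specified below by its values at $0,1,2,3$. Put
\[
D_{-3}=(-1,-1,1,1),\qquad D_{-2}=(-1,1,1,-1),\qquad D_{-1}=(-1,1,-1,1),\qquad D_0=0 .
\]
Let $F=(-H,H,0,0)$. For $j\in\dint{1,J-1}$, put
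\[
D_j(k)=\epsilon_jF(k-2j),\qquad
\epsilon_j=\begin{cases}+1&\text{if }j\equiv1,2\pmod 4,\\-1&\text{if }j\equiv3,0\pmod4.\end{cases}
\]
Define sequences $O_i$ by $O_0=0$ and $O_i-O_{i-1}=D_i$. For $i\geq0$, the sequence $O_i(k)$ runs cyclically through $0$, $F(k-2)$, $F(k-2)+F(k)$ and $F(k)$. For $i<0$, we have $|O_i|\leq3$. Hence $|O_i|\leq H$ for all $i$.

For $\varphi\in\dint{0,3}$, let $B_i(\varphi)=\{0\}$ if $i<0$ or $\varphi$ is even. For $i\geq0$, let $B_i(1)$ and $B_i(3)$ be the sets of values of the admissible pairs of $\langle i,0\rangle$ and $\langle i,1\rangle$, respectively. The chain is given by
\[
A_i=\bigcup_{\varphi=0}^3\bigl(9H\varphi+\Delta O_i(\varphi)+B_i(\varphi)\bigr),\qquad
\delta_i=\begin{cases}1&\text{if }i\in\dint{-3,-1},\\H&\text{if }i\in\dint{0,J-1}.\end{cases}
\]
Each element of $A_i$ is within $3H$ of $9H\varphi$ for exactly one $\varphi$, which we call its \emph{phase}. The chain has bound $R=30H$.

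\paragraph{From a tiling to an exact solution.}
Take a labeling in which all edges are admissible. For $i\geq0$, exactly one of $(i,h)$ and $(i+1,h)$ is a site. Let $\rho_i(2h)=\rho_i(2h+1)$ be the code of its label. For $i<0$, let $\rho_i=0$. Define
\[
y_i(k)=9H\sum_{l=0}^{k-1}(l\bmod4)+O_i(k)+\rho_i(k).
\]
We have $\Delta\rho_i(2h)=0$, and for $i\geq0$ the number $\Delta\rho_i(2h+1)$ is the value of the pair on edge $\langle i,h\rangle$. Hence $\Delta y_i(k)\in A_i$. Also $|y_i(0)|\leq2H$ and $|y_i(k)-y_j(k)|\leq3H$.

It remains to check the tolerances for $y_j-y_{j-1}=D_j+\rho_j-\rho_{j-1}$. This difference is $\pm1$ for $j<0$, and is a code for $j=0$. Let $j\geq1$ and $h=\lfloor k/2\rfloor$. If $j+h$ is even, then $\rho_j(k)$ and $\rho_{j-1}(k)$ both equal the code at site $(j,h)$, so the difference is $D_j(k)=\pm H$. If $j+h$ is odd, then $D_j(k)=0$, and the two codes differ by less than $H$. Thus $y$ is an exact solution.

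\paragraph{From a local solution to a tiling.}
Let $a$ be a local solution. Elements of different phases differ by at least $3H>2\delta_i$. By~\eqref{eq:local} with $|I|=1$, the phase $\varphi(k)$ of $a_i(k)$ does not depend on $i$.

We next determine the phases. For $i\in\dint{-3,-1}$, we have $a_i(k)-a_{i-1}(k)=\Delta D_i(\varphi(k))$, where
\[
\Delta D_{-3}=(0,2,0,-2),\qquad\Delta D_{-2}=(2,0,-2,0),\qquad\Delta D_{-1}=(2,-2,2,-2).
\]
Inequality~\eqref{eq:local} for $i=-1$ and $|I|=2$ shows that consecutive phases have different parities. For $i=-2,-3$ and $|I|=3$, it then shows that $\varphi(k+2)\neq\varphi(k)$. Hence $\varphi(k+1)-\varphi(k)$ is congruent modulo $4$ either to $1$ for all $k$, or to $-1$ for all $k$. Reversing and shifting the index $k$ preserves local solutions and their periods. We may therefore assume that $\varphi(k)=k\bmod4$.

For $i\geq0$, the term $a_i(2h+1)$ now specifies the value $b_i(h)$ of a unique admissible pair of edge $\langle i,h\rangle$. In this way, each edge proposes labels for its two endpoints. We show that the proposals agree.

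Let $(j,h)$ be a site with $j\in\dint{1,J-1}$. For $k=2h,\ldots,2h+4$, the differences $a_j(k)-a_{j-1}(k)$ are, in order,
\[
2\epsilon_jH,\quad-\epsilon_jH+b_j(h)-b_{j-1}(h),\quad0,\quad-\epsilon_jH+b_j(h+1)-b_{j-1}(h+1),\quad2\epsilon_jH .
\]
Put $\Sigma=b_j(h)+b_j(h+1)-b_{j-1}(h)-b_{j-1}(h+1)$. Applying~\eqref{eq:local} to all five terms, and then to the middle three, gives
\[
|\Sigma+2\epsilon_jH|\leq2H,\qquad|\Sigma-2\epsilon_jH|\leq2H .
\]
Hence $\Sigma=0$.

The four edges involved bound a face of the grid, with corners $(j,h)$, $(j\pm1,h+1)$ and $(j,h+2)$. Let its lower and upper left edges propose $(q_1,\ell)$ and $(\ell',q_2)$. Let its lower and upper right edges propose $(q_3,r)$ and $(r',q_4)$. Then $\Sigma=0$ reads
\[
\kappa_{j-1}(\ell)+\kappa_j(q_2)+\kappa_j(q_3)+\kappa_{j+1}(r')
=\kappa_{j-1}(\ell')+\kappa_j(q_1)+\kappa_j(q_4)+\kappa_{j+1}(r).
\]
A sum of four powers of $5$ determines its terms, and the three columns have disjoint sets of codes. Therefore $\ell=\ell'$, $r=r'$, and $\{q_2,q_3\}=\{q_1,q_4\}$ as multisets. Since $\ell=\ell'$, property~\eqref{eq:distinct} gives $q_1\neq q_2$. Hence $q_1=q_3$ and $q_2=q_4$. So the edges of every face agree at all four corners.

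At a site in column $0$ or $J$, the two incident edges lie on a common face. At any other site, the two lower edges lie on a common face, as do the two upper edges. Since $J\geq4$, a lower and an upper edge also lie on a common face, to the left or to the right of the site. All proposals at each site thus coincide. They form a labeling in which all edges are admissible, and hence a tiling.

Finally, suppose that all $a_i$ have period $n$. Then so does $\varphi$, and $4$ divides $n$. The labeling has period $n/2$ in $h$, so the tiling has period $n/4$.\qed

\begin{thebibliography}{99}

\bibitem{ZKR} D.~Zorzenon, J.~Komenda, J.~Raisch. Switched max-plus linear-dual inequalities: cycle time analysis and applications. arXiv:2305.02934, 2023.

\bibitem{Dijkstra} E.~W. Dijkstra. Hierarchical ordering of sequential processes. \emph{Acta Informatica} 1:115--138, 1971.

\bibitem{ZR} D.~Zorzenon, J.~Raisch. Infinite precedence graphs for consistency verification in P-time event graphs. arXiv:2504.05056, 2025.

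\bibitem{Holte} R.~Holte, A.~Mok, L.~Rosier, I.~Tulchinsky, D.~Varvel. The pinwheel: a real-time scheduling problem. In \emph{Proceedings of the 22nd Hawaii International Conference on System Sciences}, 1989.

\bibitem{KM} R.~Kleinberg, A.~Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.

\bibitem{Fotakis} D.~Fotakis, S.~Kanellopoulos, G.~Mitropoulos, A.~Pagourtzis, C.~Papadimitriou, C.~Pergaminelis, T.~Tolias. Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869, 2026.

\bibitem{HO} H.-M. Ho, J.~Ouaknine. The cyclic-routing UAV problem is PSPACE-complete. In \emph{Proceedings of FoSSaCS}, 2015. arXiv:1411.2874.

\bibitem{Orlin} J.~B. Orlin. The complexity of dynamic languages and dynamic optimization problems. In \emph{Proceedings of STOC}, 218--227, 1981.

\bibitem{GSW} L.~G\k{a}sieniec, B.~Smith, S.~Wild. Polyamorous scheduling. arXiv:2403.00465, 2024.

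\bibitem{vEB} P.~van Emde Boas. The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}, Marcel Dekker, 1997.

\bibitem{HMP} T.~A. Henzinger, Z.~Manna, A.~Pnueli. What good are digital clocks? In \emph{Proceedings of ICALP}, 545--558, 1992.

\bibitem{Savitch} W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences} 4:177--192, 1970.

\end{thebibliography}

\end{document}
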